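# HALVING THE CONFIDENCE EXPONENT OF UNCLIPPED NONCONVEX SGD UNDER HEAVY-TAILED NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For $L$-smooth nonconvex objectives and gradient noise with a bounded $\alpha$-th moment, $\alpha\in(1,2]$, SGD is known to make the average squared gradient norm $\mathcal O(\delta^{-1/\alpha}T^{-(\alpha-1)/\alpha})$ with probability $1-\delta$. No deterministic schedule in $(0,1/L]$ does better. We show that the same recursion beats this limit when its learning rate may depend on *past* gradients, and we determine the new limit.

Our rule raises the learning rate after an unusually large stochastic gradient and never clips or normalizes. Under the same assumptions and for the same criterion, it attains the leading term
$$\frac{\sigma\sqrt{L\Delta}}{\delta^{1/(2\alpha)}\,T^{(\alpha-1)/\alpha}},$$
so the failure probability at a given accuracy is squared. We prove a matching lower bound for all predictable learning rates, which may be random, unbounded or negative, and may use full knowledge of the objective. The bounds agree in $L,\Delta,\sigma,T$ and $\delta$, with no logarithmic gap.

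## 1 INTRODUCTION

Stochastic gradient descent (SGD) (Robbins & Monro, 1951) is often run under gradient noise with heavy tails (Simsekli et al., 2019; Zhang et al., 2020). One sample can then undo the progress of many iterations, so the reliability of a single run matters. Recent work has determined this reliability for learning rates fixed before training. In practice, learning rates are also adjusted in response to what has happened so far. This paper determines how much such feedback can achieve.

### 1.1 RELIABILITY QUESTION FOR SGD WITH PREDICTABLE LEARNING RATES

**Known Results and the Remaining Gap.** Our starting point is Anonymous (2027). For $\mathcal E_T:=\frac1T\sum_{t<T}\|\nabla f(\boldsymbol w^t)\|^2$, that paper proves that a suitable constant learning rate gives
$$\mathcal E_T=\mathcal O\left(\frac{L\Delta}{T}+\frac{\sigma\sqrt{L\Delta}}{\delta^{1/\alpha}T^{(\alpha-1)/\alpha}}\right)\tag{1}$$
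with probability at least $1-\delta$. It also proves that the dependence on $(T,\delta)$ is optimal among deterministic schedules in $(0,1/L]$, and notes that this lower bound does not cover adaptive learning rates.

Adaptation comes in two kinds. Clipping and normalization choose the multiplier of the stochastic gradient $\boldsymbol g^t$ after seeing it, so they can suppress an outlier. A *predictable* learning rate is chosen before $\boldsymbol g^t$ is drawn. The step stays conditionally unbiased, and every outlier is applied in full. Random schedules, reduction on plateaus and delayed AdaGrad-Norm (Li & Orabona, 2019) are all predictable.

> Can a predictable learning rate improve on (1)? What is the best guarantee available to any such rule?

**Table 1:** Stochastic term in guarantees for $\mathcal E_T$, in the nontrivial regime, as a multiple of $T^{-(\alpha-1)/\alpha}$.

| Reference | Learning rates | Upper bound | Lower bound |
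|---|---|---|---|
| Liu (2026), with Markov's inequality | constant, independent of $\delta$ | $\delta^{-2/\alpha}$ | – |
| Anonymous (2027) | deterministic, in $(0,1/L]$ | $\delta^{-1/\alpha}$ | $\delta^{-1/\alpha}$ |
| Proposition 1 ($\alpha<2$) | predictable, nonincreasing | – | $\delta^{-1/2}$ |
| **Theorems 1 and 2** | **all predictable** | $\delta^{-1/(2\alpha)}$ | $\delta^{-1/(2\alpha)}$ |

**Heuristic Illustration: Why a Larger Learning Rate Helps.** With probability about $\delta$, one of $T$ noise vectors can have size $Z\Lambda$, where $\Lambda=\sigma T^{1/\alpha}$ and $Z=\delta^{-1/\alpha}$. At learning rate $\gamma$, it can raise $f$ by about $L\gamma^2Z^2\Lambda^2$. Descending again at learning rate $\gamma'$ adds about $L\gamma^2Z^2\Lambda^2/\gamma'$ to $T\mathcal E_T$. This cost is quadratic in $Z$ if $\gamma'=\gamma$, but linear in $Z$ if $\gamma'=Z\gamma$. Balancing it against the initial cost $\Delta/\gamma$ gives the factor $Z$ in the first case and $\sqrt Z$ in the second. A proof must also show that the larger learning rate does not let later outliers compound the damage.

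### 1.2 Contributions

- **A better high-probability bound.** A rule that observes only past stochastic gradient norms halves the confidence exponent in (1), with no additional assumption (Theorem 1).
- **A matching limit for all predictable rules.** Every predictable rule that improves on standing still is matched, up to a constant and at all confidence levels simultaneously, by a member of our one-parameter family (Theorem 2). This gives the reliability frontier in all parameters (Corollary 1).
- **Which kind of adaptation matters.** For $\alpha<2$, a rule that never raises its learning rate cannot reach this frontier (Proposition 1). Improving the exponent of $T$ requires a learning rate that depends on the current sample.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\|Y\|_p:=(\mathbb E|Y|^p)^{1/p}$ for a real random variable $Y$. We write $\mathbb E_t:=\mathbb E[\cdot\mid\mathcal F_t]$, $a\wedge b:=\min\{a,b\}$ and $\Lambda:=\sigma T^{1/\alpha}$. The constant $c_\alpha>0$ and the constants in $\Theta(\cdot)$ depend only on $\alpha$.

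## 2 Related Works

Clipping and normalization give polylogarithmic dependence on $1/\delta$ and, for $\alpha<2$, a better exponent of $T$ (Sadiev et al., 2023; Nguyen et al., 2023; Hübler et al., 2025). These methods rescale the current sample, so they lie outside the class studied here, and they remain faster than our rule. Theorem 2 shows that no predictable learning rate closes this gap.

**Unclipped nonconvex SGD.** Besides Anonymous (2027), the closest results are those of Liu (2026) and Fatkhullin et al. (2026). The former bounds $\mathbb E[\mathcal E_T^{\alpha/2}]$ at the rate corresponding to $T^{-(\alpha-1)/\alpha}$. The latter prove the sample complexity $\mathcal O((\sigma\sqrt{L\Delta}/\varepsilon^2)^{\alpha/(\alpha-1)})$ for gradient norm $\varepsilon$. Their lower bound for deterministic nonincreasing schedules carries the factor $\delta^{-1/(\alpha-1)}$, which our rule replaces by its square root. For $\alpha=2$, Jin et al. (2026) prove $\widetilde{\mathcal O}(\delta^{-1/2}T^{-1/2})$ for Adam, whereas our bound for SGD is $\mathcal O(\delta^{-1/4}T^{-1/2})$. Chezhegov et al. (2025) prove polynomial confidence lower bounds for the last iterate of particular delayed adaptive methods.

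**Ideas used from earlier work.** Learning rates that grow with the distance traveled appear in DoG (Ivgi et al., 2023), where the purpose is to avoid tuning. Our upper bound uses the stopping-time estimates of Anonymous (2027) in one step, and the usual moment bounds for clipped noise (Zhang et al., 2020; Sadiev et al., 2023). Our lower bound builds on Drori & Shamir (2020), who treat $\alpha=2$ by sending noise into fresh coordinates where it lands on a raised plateau. Their plateaus are fitted to the algorithm's learning rates. Ours occur at every scale, so one objective serves for all rules.

## 3 High-Probability Reliability of SGD with Predictable Learning Rates

### 3.1 Problem Formulation

We minimize $f:\mathbb R^d\to\mathbb R$ from a deterministic point $\boldsymbol w^0$ by
$$\boldsymbol w^{t+1}=\boldsymbol w^t-\gamma_t\boldsymbol g^t .$$
Let $\mathcal F_t$ be generated by $\boldsymbol g^0,\dots,\boldsymbol g^{t-1}$ and an independent random seed. The learning rates are **predictable** if each $\gamma_t$ is a real $\mathcal F_t$-measurable random variable.

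**Assumption 1** *For some $\sigma>0$ and $\alpha\in(1,2]$, the noise $\boldsymbol\epsilon^t:=\boldsymbol g^t-\nabla f(\boldsymbol w^t)$ satisfies $\mathbb E_t\boldsymbol\epsilon^t=\boldsymbol 0$ and $\mathbb E_t\|\boldsymbol\epsilon^t\|^\alpha\le\sigma^\alpha$ for all $t$.*

**Assumption 2** *The gradient of $f$ is $L$-Lipschitz, and $f(\boldsymbol w^0)-\inf f\le\Delta$, where $L,\Delta>0$.*

### 3.2 High-Probability Reliability Bound

For a parameter $b\in(0,1]$, our rule is
$$\gamma_0=\frac bL,\qquad \gamma_{t+1}=\min\left\{\frac1L,\ \gamma_t\max\left\{1,\frac{\|\boldsymbol g^t\|}{\lambda}\right\}\right\},\qquad \lambda:=\max\left\{2\Lambda,\ 4\sqrt{L\Delta/b}\right\}.\tag{2}$$
Define
$$\mathcal U_b(\delta):=\frac1T\left(\frac{L\Delta}{b}+\frac{b\Lambda^2}{\delta^{1/\alpha}}+\frac{b^2\Lambda^2}{\delta^{2/\alpha}}\right)$$
and $r_{T,\delta}:=\max\{r_1,r_2,r_3\}$, where
$$r_1:=\frac{L\Delta}{T},\qquad r_2:=\frac{\sigma\sqrt{L\Delta}}{\delta^{1/(2\alpha)}T^{(\alpha-1)/\alpha}},\qquad r_3:=\frac{(\sigma L\Delta)^{2/3}}{\delta^{2/(3\alpha)}T^{1-2/(3\alpha)}}.$$

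**Theorem 1 (High-probability convergence with half the confidence exponent)** *There is an absolute constant $C$ such that, under Assumptions 1 and 2, SGD with the rule (2) satisfies*
$$\mathbb P\big(\mathcal E_T>C\,\mathcal U_b(\delta)\big)\le\delta\qquad\text{for all }T\ge1,\ b\in(0,1],\ \delta\in(0,1).\tag{3}$$
*In particular, the choice $b=L\Delta/(Tr_{T,\delta})$ gives $\mathcal E_T\le3C\,r_{T,\delta}$ with probability at least $1-\delta$.*

The tuning uses the same quantities as the learning rate behind (1). Up to the constant, which we have not optimized, the bound is never worse than (1), because $r_3$ is a weighted geometric mean of the two terms of (1). Moreover, $r_3^3=r_2^4/(\sigma^2T^{2/\alpha-1})$. Whenever $r_2\le\sigma^2T^{2/\alpha-1}$, and in particular at any accuracy below $\sigma^2$, we therefore have $r_3\le r_2$ and
$$\mathcal E_T=\mathcal O\left(\frac{L\Delta}{T}+\frac{\sigma\sqrt{L\Delta}}{\delta^{1/(2\alpha)}T^{(\alpha-1)/\alpha}}\right).$$

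The rule also helps when no confidence level is specified. With $b=1\wedge(\sqrt{L\Delta}/\Lambda)$, inequality (3) gives
$$\mathcal E_T=\mathcal O\left(\frac{\sigma\sqrt{L\Delta}}{\delta^{1/\alpha}T^{(\alpha-1)/\alpha}}+\frac{L\Delta}{\delta^{2/\alpha}T}\right)$$
for every $\delta$. One tuning thus yields the leading term of (1), which previously required a different learning rate for each $\delta$.

## 4 Reliability Lower Bounds for Predictable Learning Rates

Fix $\alpha,L,\Delta,\sigma,T$. An *instance* consists of an objective, an initial point and an oracle satisfying Assumptions 1 and 2, in any dimension. A *predictable rule* $\mathsf A$ assigns predictable learning rates to each instance. It may therefore use $f$, the exact gradients and the noise distribution. Its worst-case quantile is
$$Q_{\mathsf A}(\delta):=\inf\Big\{r>0:\ \sup_{\text{instances}}\mathbb P(\mathcal E_T>r)\le\delta\Big\}.$$

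**Theorem 2 (Lower bound for arbitrary predictable learning rates)** *Let $\alpha\in(1,2]$ and $T\ge2$.*

*(a) For every predictable rule $\mathsf A$, either $Q_{\mathsf A}(1/2)\ge L\Delta/16$, or there is $b\in(0,1]$ such that*
$$Q_{\mathsf A}(\delta)\ge c_\alpha\,\mathcal U_b(\delta)\qquad\text{for all }\delta\in(0,1/32].$$

*(b) For every $\delta\in(0,1/32]$ there is one instance, with additive, symmetric, i.i.d. noise, on which every predictable rule satisfies*
$$\mathbb P\Big(\min_{t\le T}\|\nabla f(\boldsymbol w^t)\|^2\ge c_\alpha\min\{L\Delta,r_2\}\Big)>\delta .$$

Standing still gives $\mathcal E_T\le2L\Delta$, so the first alternative in (a) describes a rule with no useful guarantee. Every other rule is matched by (2) with a single $b$ that does not depend on $\delta$. Part (b) shows that selecting the best iterate does not improve the leading term.

Many feedback rules, including delayed AdaGrad-Norm, only lower the learning rate. This restriction costs a polynomial factor.

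**Proposition 1 (Nonincreasing rules are suboptimal)** *Let $\alpha\in(1,2)$. For predictable rules with $|\gamma_0|\ge|\gamma_1|\ge\cdots$ almost surely, Theorem 2(b) holds with $r_2$ replaced by $\sigma\sqrt{L\Delta}\,\delta^{-1/2}T^{-(\alpha-1)/\alpha}$.*

**The Reliability Frontier of Predictable SGD.** Let $\mathfrak R^{\rm pred}_\alpha(T,\delta):=\inf_{\mathsf A}Q_{\mathsf A}(\delta)$, where the infimum is over all predictable rules.

**Corollary 1 (Reliability frontier)** *For $\alpha\in(1,2]$, $T\ge2$, $\delta\in(0,1/32]$ and all $L,\Delta,\sigma>0$,*
$$\mathfrak R^{\rm pred}_\alpha(T,\delta)=\Theta\big(\min\{L\Delta,\ r_{T,\delta}\}\big).$$
*For $L=\sigma=1$ and $\Delta=1/2$, this is $\Theta\big(\min\{1,\delta^{-1/(2\alpha)}T^{-(\alpha-1)/\alpha}\}\big)$.*

On the latter class, Anonymous (2027) shows that deterministic schedules in $(0,1]$ incur $\Omega(\min\{1,\delta^{-1/\alpha}T^{-(\alpha-1)/\alpha}\})$. At $\delta=T^{1-\alpha}$, for example, their error is bounded away from zero, while rule (2) gives $\mathcal O(T^{-(\alpha-1)/(2\alpha)})$.

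## 5 Conclusion

Feedback from past gradients lowers the confidence exponent of unclipped SGD from $1/\alpha$ to exactly $1/(2\alpha)$ and leaves the exponent of $T$ unchanged. The optimal rule responds to an outlier by raising the learning rate. Our rule needs the horizon and the problem constants, and our hard instances have dimension of order $T^2$. Parameter-free rules and the frontier in fixed dimension are not addressed here.

# Appendices

We use three classical inequalities. In the first two, $(D_t)$ is a finite sequence of real martingale differences.

- For $1\le p\le2$, $\mathbb E|\sum_tD_t|^p\le2\sum_t\mathbb E|D_t|^p$ (von Bahr & Esseen, 1965).
- For $p\ge2$, $\|\sum_tD_t\|_p\le(p-1)\|(\sum_tD_t^2)^{1/2}\|_p$ (Burkholder, 1988).
- A nonnegative supermartingale started at $1$ reaches a level $a>1$ with probability at most $1/a$ (Ville, 1939).

## A Proof of Theorem 1

Write $\nabla_t:=\nabla f(\boldsymbol w^t)$, $F_t:=f(\boldsymbol w^t)-\inf f$ and $b_t:=L\gamma_t$. Then $b=b_0\le b_1\le\dots\le1$. Define
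$$\Phi_t:=\frac{2F_t}{\gamma_t}+\sum_{j<t}\|\nabla_j\|^2,\qquad \tau_u:=\min\{t\le T:\Phi_t>u\},$$
with $\min\emptyset=\infty$. Each $\Phi_t$ is $\mathcal F_t$-measurable, and $\{T\mathcal E_T>u\}\subseteq\{\tau_u\le T\}$. Put
$$\phi:=\frac{2L\Delta}{b},\qquad\theta:=\tau_{\lambda^2/4},\qquad\beta:=b_{\theta\wedge T}.$$
The choice of $\lambda$ and the smoothness inequality $\|\nabla_t\|^2\le2LF_t$ give
$$\Phi_0\le\phi\le\frac{\lambda^2}8,\qquad\sigma^\alpha\le\frac{(\lambda/2)^\alpha}{T},\qquad\|\nabla_t\|^2\le b_t\Phi_t.\tag{4}$$

### A.1 Technical Lemmas for the Proof of Theorem 1

The first lemma shows that raising the *next* learning rate scales down the effect of the *current* noise on the potential.

**Lemma 1** *On every sample path, for every $\rho\in[\gamma_t/\gamma_{t+1},1]$,*
$$\Phi_{t+1}\le\Phi_t+\rho\left(-2(1-b_t)\langle\nabla_t,\boldsymbol\epsilon^t\rangle+b_t\|\boldsymbol\epsilon^t\|^2\right).$$

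**Lemma 2** *We have $\|\beta\|_\alpha\le3b$. Moreover, for $t<\theta\wedge T$,*
$$\frac{\gamma_t}{\gamma_{t+1}}\le\max\left\{b_t,\ 1\wedge\frac{2\lambda}{\|\boldsymbol\epsilon^t\|}\right\},\tag{5}$$
*and the entry $b_t$ can be omitted from the maximum if $b_{t+1}<1$.*

**Lemma 3** *If $2\phi\le u\le\lambda^2/4$, then $\mathbb P(\tau_u\le T)\le(10^4\,b\lambda^2/u)^\alpha$.*

**Lemma 4** *If $u\ge10\lambda^2$, then $\mathbb P(\tau_u\le T)\le(10^6\,b\Lambda/\sqrt u)^\alpha$.*

### A.2 Proof of Theorem 1

Set
$$u_1:=\max\{2\phi,\ 10^4b\lambda^2\delta^{-1/\alpha}\},\qquad u_2:=\max\{10\lambda^2,\ 10^{12}b^2\Lambda^2\delta^{-2/\alpha}\}.$$
Lemma 4 gives $\mathbb P(T\mathcal E_T>u_2)\le\delta$. If $u_1\le\lambda^2/4$, Lemma 3 gives $\mathbb P(T\mathcal E_T>u_1)\le\delta$. There are three cases, and all constants in them are absolute.

- If $\lambda^2=16L\Delta/b$, then $u_2=\mathcal O(T\mathcal U_b(\delta))$, and we use $u_2$.
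- If $\lambda=2\Lambda$ and $u_1\le\lambda^2/4$, then $u_1=\mathcal O(T\mathcal U_b(\delta))$, and we use $u_1$.
- If $\lambda=2\Lambda$ and $u_1>\lambda^2/4$, then $10\lambda^2<40u_1=\mathcal O(T\mathcal U_b(\delta))$. Hence $u_2=\mathcal O(T\mathcal U_b(\delta))$, and we use $u_2$.

This proves (3). For the second claim, let $k_1,k_2,k_3$ be the three summands of $\mathcal U_b(\delta)$, each including the factor $1/T$. For every $b\in(0,1]$,
$$k_1\ge r_1,\qquad k_1k_2=r_2^2,\qquad k_1^2k_3=r_3^3.\tag{6}$$
The choice $b=r_1/r_{T,\delta}\le1$ gives $k_1=r_{T,\delta}$. By (6), $k_2,k_3\le r_{T,\delta}$ as well. ∎

### A.3 Proof of Lemma 1

Let $N_t$ be the expression multiplying $\rho$. Smoothness gives
$$F_{t+1}\le F_t-\gamma_t\langle\nabla_t,\boldsymbol g^t\rangle+\tfrac{L}{2}\gamma_t^2\|\boldsymbol g^t\|^2.$$
Expanding $\boldsymbol g^t=\nabla_t+\boldsymbol\epsilon^t$ and using $b_t\le1$, we obtain
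$$\frac{2F_{t+1}}{\gamma_t}\le\left(\frac{2F_t}{\gamma_t}-\|\nabla_t\|^2\right)+N_t.$$
The bracket is nonnegative because $\|\nabla_t\|^2\le2LF_t\le2F_t/\gamma_t$. Since $F_{t+1}\ge0$ and $\gamma_t/\gamma_{t+1}\le\rho\le1$,
$$\frac{2F_{t+1}}{\gamma_{t+1}}\le\rho\,\frac{2F_{t+1}}{\gamma_t}\le\frac{2F_t}{\gamma_t}-\|\nabla_t\|^2+\rho N_t.$$
Add $\sum_{j\le t}\|\nabla_j\|^2$ to both sides. ∎

### A.4 Proof of Lemma 2

For $t<\theta\wedge T$, (4) gives $\|\nabla_t\|\le\lambda/2$. Thus $\|\boldsymbol\epsilon^t\|>2\lambda$ implies $\|\boldsymbol g^t\|\ge\|\boldsymbol\epsilon^t\|/2$, and $\|\boldsymbol g^t\|>\lambda$ implies $\|\boldsymbol\epsilon^t\|\ge\|\boldsymbol g^t\|/2$. It follows that
$$\max\left\{1,\frac{\|\boldsymbol\epsilon^t\|}{2\lambda}\right\}\le\max\left\{1,\frac{\|\boldsymbol g^t\|}{\lambda}\right\}\le\max\left\{1,\frac{2\|\boldsymbol\epsilon^t\|}{\lambda}\right\}.$$
The left inequality and (2) give (5). The entry $b_t$ arises only when $\gamma_{t+1}=1/L$.

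The right inequality gives, for all $t<T$,
$$b_{\theta\wedge(t+1)}^\alpha\le b_{\theta\wedge t}^\alpha\big(1+(2\|\boldsymbol\epsilon^t\|/\lambda)^\alpha\big).$$
By (4), the last factor has conditional mean at most $1+1/T$. Therefore $\mathbb E\beta^\alpha\le eb^\alpha\le(3b)^\alpha$. ∎

### A.5 Proof of Lemma 3

Let $n:=\tau_u\wedge T$, so that $n\le\theta\wedge T$. For $t<n$ we have $b_t\le b_{t+1}\le\beta$ and $\|\nabla_t\|^2\le b_tu$. For the analysis only, define
$$\hat{\boldsymbol\epsilon}^t:=\left(1\wedge\frac{2\lambda}{\|\boldsymbol\epsilon^t\|}\right)\boldsymbol\epsilon^t,\qquad\boldsymbol\mu^t:=\mathbb E_t\hat{\boldsymbol\epsilon}^t,\qquad v_t:=\|\boldsymbol\epsilon^t\|\,\|\hat{\boldsymbol\epsilon}^t\|.$$
Since $\boldsymbol\mu^t=\mathbb E_t[\hat{\boldsymbol\epsilon}^t-\boldsymbol\epsilon^t]$, Assumption 1 and (4) yield
$$\|\boldsymbol\mu^t\|\le(2\lambda)^{1-\alpha}\sigma^\alpha\le\frac{\lambda}{2T},\qquad\mathbb E_tv_t\le(2\lambda)^{2-\alpha}\sigma^\alpha\le\frac{\lambda^2}T,\qquad\mathbb E_tv_t^\alpha\le(2\lambda\sigma)^\alpha\le\frac{\lambda^{2\alpha}}T.\tag{7}$$
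Set
$$A:=\sum_{t<n}b_tv_t,\qquad M:=\sum_{t<n}2(1-b_t)\langle\nabla_t,\hat{\boldsymbol\epsilon}^t-\boldsymbol\mu^t\rangle,\qquad Y:=\frac{2M^2}{u}+2\beta\lambda^2+A.$$

**Step 1: $\tau_u\le T$ implies $Y>u/4$.** If $\beta=1$, then $Y\ge2\lambda^2>u/4$. If $\beta<1$, Lemma 2 allows the choice $\rho=1\wedge(2\lambda/\|\boldsymbol\epsilon^t\|)$ in Lemma 1 for every $t<n$. Summing and using (7), we get
$$u<\Phi_n\le\phi+|M|+2\sum_{t<n}\|\nabla_t\|\,\|\boldsymbol\mu^t\|+A\le\frac u2+|M|+\lambda\sqrt{\beta u}+A.$$
The claim follows from $|M|\le u/8+2M^2/u$ and $\lambda\sqrt{\beta u}\le u/8+2\beta\lambda^2$.

**Step 2: the $\alpha$-th moment of $Y$.** By (7), $\sum_{t<n}b_t\mathbb E_tv_t\le\beta\lambda^2$. Since $\{t<n\}\in\mathcal F_t$, the von Bahr–Esseen inequality gives
$$\mathbb E\Big|\sum_{t<n}b_t(v_t-\mathbb E_tv_t)\Big|^\alpha\le2\sum_{t<T}\mathbb E\big[\mathbf 1_{\{t<n\}}b_t^\alpha\,2^\alpha\,\mathbb E_tv_t^\alpha\big]\le2^{1+\alpha}\lambda^{2\alpha}\,\mathbb E\beta^\alpha.$$
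By Lemma 2, $\|A\|_\alpha\le(3+12)b\lambda^2=15b\lambda^2$.

The sum $[M]$ of the squared increments of $M$ satisfies
$$[M]\le8u\sum_{t<n}b_t\big(\|\hat{\boldsymbol\epsilon}^t\|^2+\|\boldsymbol\mu^t\|^2\big)\le8u\big(A+\beta\lambda^2/4\big).$$
Hence $\|[M]\|_\alpha\le128\,ub\lambda^2$. Burkholder's inequality with $p=2\alpha\le4$ gives
$$\|M^2\|_\alpha\le9\|[M]\|_\alpha\le1152\,ub\lambda^2.$$
Altogether, $\|Y\|_\alpha\le(2304+6+15)b\lambda^2\le2500\,b\lambda^2$. Step 1 and Markov's inequality for $Y^\alpha$ complete the proof. ∎

### A.6 Proof of Lemma 4

By (4), Lemma 3 applies at the level $\lambda^2/4$. It gives
$$\pi:=\mathbb P(\theta\le T)\le(4\cdot10^4\,b)^\alpha.$$
On $\{\tau_u\le T\}$ we have $1\le\theta\le\tau_u$. We split this event according to the size of $\Phi_\theta$.

**Case 1: $\Phi_\theta>u/2$.** Let $t=\theta-1$ and $z_t:=b_t\|\boldsymbol\epsilon^t\|$, and use Lemma 1 with $\rho=\gamma_t/\gamma_{t+1}$. By (4) and (5),
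$$2\|\nabla_t\|\,\|\boldsymbol\epsilon^t\|\le\Phi_t+b_t\|\boldsymbol\epsilon^t\|^2,\qquad\rho\,b_t\|\boldsymbol\epsilon^t\|^2\le\max\{z_t^2,2\lambda z_t\}\le z_t^2+\lambda^2.$$
Thus
$$\Phi_\theta\le2\Phi_t+2\lambda^2+2z_t^2\le\tfrac52\lambda^2+2z_t^2\le u/4+2z_t^2,$$
which forces $z_t>\sqrt u/3$. By a union bound and Markov's inequality, this case has probability at most
$$\left(\frac3{\sqrt u}\right)^\alpha\sum_{t<T}\mathbb E\big[\mathbf 1_{\{t<\theta\}}b_t^\alpha\big]\sigma^\alpha\le\left(\frac{9b\Lambda}{\sqrt u}\right)^\alpha.$$

**Case 2: $\Phi_\theta\le u/2$.** Here we apply the two moment estimates of Anonymous (2027), started at time $\theta$. With $n:=\tau_u\wedge T$, let
$$M':=\sum_{\theta\le t<n}2(1-b_t)\langle\nabla_t,\boldsymbol\epsilon^t\rangle,\qquad A':=\sum_{\theta\le t<n}\|\boldsymbol\epsilon^t\|^2.$$
Lemma 1 with $\rho=1$ shows that $|M'|+A'>u/2$ in this case.

The event $\{\theta\le t<n\}$ belongs to $\mathcal F_t$ and has probability at most $\pi$. On it, $\|\nabla_t\|\le\sqrt u$. The von Bahr–Esseen inequality and the subadditivity of $x\mapsto x^{\alpha/2}$ give
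$$\mathbb E|M'|^\alpha\le2(2\sqrt u\,\Lambda)^\alpha\pi,\qquad\mathbb E(A')^{\alpha/2}\le\Lambda^\alpha\pi.$$
Consequently,
$$\mathbb P(|M'|>u/4)+\mathbb P(A'>u/4)\le(16^\alpha+2^\alpha)(\Lambda/\sqrt u)^\alpha\pi\le(18\Lambda/\sqrt u)^\alpha\pi.$$

Adding the two cases proves the lemma, since $9+18\cdot4\cdot10^4\le10^6$. ∎

## B Proof of Theorem 2

Replacing $(f,\boldsymbol g^t,\gamma_t,\Delta,\sigma)$ by $(f/L,\boldsymbol g^t/L,L\gamma_t,\Delta/L,\sigma/L)$ preserves the iterates and divides both sides of each error bound by $L^2$. We may therefore take $L=1$. Auxiliary notation below is independent of Appendix A.

### B.1 The Hard Instance

**Parameters.** Fix $B\ge1$ and $q\in(0,1]$. Let $U$ be uniform on $(0,1]$. Independently, let $m=4q^{-1/\alpha}$ with probability $q$ and $m=1$ otherwise. Set
$$X:=m\min\{1/U,T\},\qquad\ell:=Bq^{-1/\alpha},\qquad K:=\frac{17\alpha}{\alpha-1}.$$
We have $\mathbb Em^\alpha\le17$ and $\mathbb E\min\{1/U,T\}^\alpha\le\frac\alpha{\alpha-1}T^{\alpha-1}$. Hence
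$$\ell\ge B,\qquad\mathbb P(X\ge x)\ge\frac1x\ \text{ for }1\le x\le T,\qquad\mathbb EX^\alpha\le KT^{\alpha-1}.\tag{8}$$
In particular, $X\ge1$ almost surely. Put
$$s:=\frac{\Lambda}{\sqrt6\,K^{1/\alpha}T},\qquad\kappa:=\frac{s\sqrt\ell}{8},\qquad N:=2T^2.$$

**Objective.** Define a set of plateaus and a staircase function by
$$P:=\{0\}\cup\bigcup_{k\in\mathbb Z}\{y:4^k\le|y|\le2\cdot4^k\},\qquad h(y):=\int_0^{|y|}\operatorname{dist}(v,P)\,dv.$$
The function $h$ is nonnegative and $1$-smooth, so $(h')^2\le2h$. Moreover,
$$y\in P\ \text{ or }\ 2y\in P\quad\text{for all }y\in\mathbb R,\qquad\qquad h'(y)=0\ \text{ and }\ h(y)\ge\frac{y^2}{64}\quad\text{for }y\in P.\tag{9}$$
For the last inequality, suppose $4^k\le|y|\le2\cdot4^k$. The gap $(4^k/2,4^k)$ has length at least $|y|/4$ and contributes a quarter of its squared length to the integral.

Let
$$\psi(r):=\begin{cases}\frac12-r,&r\le0,\\ \frac12(1-r)^2,&0\le r\le1,\\ 0,&r\ge1,\end{cases}\qquad\qquad H(\boldsymbol y):=\frac{\kappa^2}2+\sum_{i=1}^N\big(h(y_{i,1})+h(y_{i,2})\big).$$
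Note that $|\psi'|\le1$ everywhere and $|\psi'|\ge1/2$ on $(-\infty,1/2]$. For $\boldsymbol w=(x_1,x_2,\boldsymbol y,\boldsymbol z)\in\mathbb R\times\mathbb R\times\mathbb R^{2N}\times\mathbb R^N$, define
$$f(\boldsymbol w):=2\Delta\,\psi\!\left(\frac{x_1}{2\sqrt{\Delta B}}\right)+\frac14H(\boldsymbol y)\,\psi\!\left(\frac{\kappa x_2}{H(\boldsymbol y)}\right)+\frac12\|\boldsymbol z\|^2,\qquad\boldsymbol w^0:=(0,\kappa/2,\boldsymbol 0,\boldsymbol 0).$$
The first term forces the rule to spend a total learning rate of $B$. The second is a slope that lengthens as noise accumulates in $\boldsymbol y$. The third records the immediate effect of an outlier.

**Oracle.** Let $(U_t,m_t,X_t)$ be independent copies of $(U,m,X)$. Independently, let $\zeta_t$ be i.i.d. uniform signs and let $I_t$ be i.i.d. uniform on $\{1,\dots,N\}$. Set
$$\boldsymbol g^t=\nabla f(\boldsymbol w^t)+s\,\zeta_tX_t\big(\boldsymbol e_{y_{I_t,1}}+2\boldsymbol e_{y_{I_t,2}}+\boldsymbol e_{z_{I_t}}\big).$$
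Let $\mathcal D$ be the event that $I_0,\dots,I_{T-1}$ are distinct. Then $\mathbb P(\mathcal D^c)\le\binom T2/N\le1/4$.

### B.2 Technical Lemmas for the Proof of Theorem 2

For an arbitrary predictable rule, write
$$a_t:=|\gamma_t|,\qquad\Gamma_t:=\sum_{j<t}a_j,\qquad V_t:=\sum_{j<t}a_j^2X_j^2,\qquad\tau:=\min\{t\le T:\Gamma_t>B\},$$
again with $\min\emptyset=\infty$.

**Lemma 5** *The instance satisfies Assumptions 1 and 2 with $L=1$.*

**Lemma 6** *For $t\le T$, the following hold.*

*(i) If $t<\tau$, then $\|\nabla f(\boldsymbol w^t)\|^2\ge\Delta/(4B)$.*

*(ii) On $\mathcal D$, if $V_t\ge\frac\ell2(\Gamma_t+2)$, then $\|\nabla f(\boldsymbol w^t)\|^2\ge2^{-12}s^2\ell$.*

*(iii) On $\mathcal D$, if $t<T$, then $\|\nabla f(\boldsymbol w^{t+1})\|\ge sa_tX_t$.*

**Lemma 7** *Let $n\le T$ and suppose that $\mathbb P(\tau\le n)\ge1/2$. With probability at least $q/24$, there is an index $\nu<\tau\wedge n$ such that*
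$$\|\nabla f(\boldsymbol w^t)\|^2\ge2^{-12}s^2\ell\quad\text{for all }\nu<t\le T,\tag{10}$$
*and $\|\nabla f(\boldsymbol w^{\nu+1})\|^2\ge4s^2\ell^2$.*

### B.3 Proof of Theorem 2

In both parts take $q=32\delta$, so that $q/24>\delta$.

**Part (a).** Let $\mu:=Q_{\mathsf A}(1/2)$ and assume $\mu<\Delta/16$. On the noiseless instance $f(x)=x^2/2$ with $x^0=\sqrt{2\Delta}$, the initial point alone gives $\mathcal E_T\ge2\Delta/T$. Hence $\mu\ge2\Delta/T$, and we may set
$$b:=\frac{\Delta}{T\mu}\in(0,1],\qquad B:=\frac{\Delta}{16\mu}=\frac{bT}{16}>1,\qquad n:=\lfloor T/2\rfloor.$$
The parameter $b$ does not depend on $\delta$.

Run $\mathsf A$ on the instance with parameters $(B,q)$. If $\tau>n$, Lemma 6(i) gives $\|\nabla f(\boldsymbol w^t)\|^2\ge4\mu$ for $t=0,\dots,n$, and so $\mathcal E_T\ge2\mu$. By the definition of $\mu$, this has probability at most $1/2$. Lemma 7 therefore applies.

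Since $\nu+1\le n\le T-1$ and $T-n\ge T/2$, with probability greater than $\delta$ we have
$$\mathcal E_T\ge\max\left\{2^{-13}s^2\ell,\ \frac{4s^2\ell^2}{T}\right\}.$$
The right side is thus a lower bound on $Q_{\mathsf A}(\delta)$. Because $s=\Theta(\Lambda/T)$ and $\ell=\Theta(bT\delta^{-1/\alpha})$, its entries have the orders of the second and third summands of $\mathcal U_b(\delta)$. The first summand equals $\mu$, which is also at most $Q_{\mathsf A}(\delta)$. This proves (a).

**Part (b).** Take $n=T$ and $B:=\max\{1,\sqrt\Delta\,q^{1/(2\alpha)}/s\}$. This instance does not depend on the rule, and it satisfies $s^2\ell\ge\Delta/B$.

If $\mathbb P(\tau>T)>1/2$, apply Lemma 6(i) to all $t\le T$. Otherwise apply Lemma 7, using Lemma 6(i) for $t\le\nu$ and (10) for $t>\nu$. In either case, with probability greater than $\delta$,
$$\min_{t\le T}\|\nabla f(\boldsymbol w^t)\|^2\ge2^{-12}\frac\Delta B=2^{-12}\min\left\{\Delta,\ \frac{s\sqrt\Delta}{q^{1/(2\alpha)}}\right\}\ge c_\alpha\min\{\Delta,r_2\}.$$
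This proves (b). ∎

### B.4 Proof of Lemma 5

The noise is symmetric and i.i.d. By (8), its $\alpha$-th moment is at most $(\sqrt6s)^\alpha KT^{\alpha-1}=\sigma^\alpha$. Also, $\min f=0$ and $f(\boldsymbol w^0)=\Delta$.

The three terms of $f$ use disjoint variables, so it suffices to show that each is $1$-smooth. The first is $1/(2B)$-smooth and the third is $1$-smooth.

For the second, put $r:=\kappa x_2/H$ and $G:=H\psi(r)$. Then
$$\nabla G=\psi'(r)\,\kappa\boldsymbol e_{x_2}+\chi(r)\nabla H,\qquad\chi(r):=\psi(r)-r\psi'(r)\in[0,1/2].$$
This gradient is locally Lipschitz, and almost everywhere
$$\nabla^2G=\frac{\mathbf 1_{\{0<r<1\}}}{H}(\kappa\boldsymbol e_{x_2}-r\nabla H)(\kappa\boldsymbol e_{x_2}-r\nabla H)^\top+\chi(r)\nabla^2H.$$
The vectors $\boldsymbol e_{x_2}$ and $\nabla H$ are orthogonal, and $(h')^2\le2h$ gives $\kappa^2+\|\nabla H\|^2\le2H$. Since $\nabla^2H$ has operator norm at most $1$, that of $\nabla^2G$ is at most $5/2$ almost everywhere. Thus $G/4$ is $1$-smooth. ∎

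### B.5 Proof of Lemma 6

(i) The coordinate $x_1$ receives no noise, and $|\partial_{x_1}f|\le\sqrt{\Delta/B}$. Hence $\Gamma_t\le B$ implies $x_1^t\le\sqrt{\Delta B}$. The argument of $\psi$ in the first term is then at most $1/2$, so $|\partial_{x_1}f|\ge\frac12\sqrt{\Delta/B}$.

(ii) The partial derivative of $f$ in any coordinate of $\boldsymbol y$ is a multiple of $h'$ at that coordinate. A coordinate whose value lies in $P$ can therefore move only when it receives noise.

On $\mathcal D$, the pair $(y_{I_j,1},y_{I_j,2})$ is zero through time $j$ and equals $-\gamma_js\zeta_jX_j\,(1,2)$ at time $j+1$. By (9), at least one entry lies in $P$. That entry keeps its value through time $T$ and contributes at least $s^2a_j^2X_j^2/64$ to $H$. Under the hypothesis of (ii), it follows that
$$H(\boldsymbol y^t)\ge\frac{s^2V_t}{64}\ge\frac{\kappa^2(\Gamma_t+2)}2.$$
The coordinate $x_2$ receives no noise and $|\partial_{x_2}f|\le\kappa/4$, so $\kappa x_2^t\le\kappa^2(\Gamma_t+2)/4$. Hence $\kappa x_2^t/H(\boldsymbol y^t)\le1/2$, and $|\partial_{x_2}f|^2\ge\kappa^2/64=2^{-12}s^2\ell$.

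(iii) On $\mathcal D$, the coordinate $z_{I_t}$ is zero through time $t$. At time $t+1$, both it and the corresponding partial derivative have absolute value $sa_tX_t$. ∎

### B.6 Proof of Lemma 7

Let $\mathcal G_t$ be generated by the seed, all the indices $I_0,\dots,I_{T-1}$, and $(\zeta_j,U_j,m_j)_{j<t}$. Then $\mathcal D\in\mathcal G_0$, the variable $a_t$ is $\mathcal G_t$-measurable, and $(U_t,m_t)$ is independent of $\mathcal G_t$.

**Step 1: an outlier occurs before the budget is spent.** Define
$$p(a):=\min\{1,2a/B\}\,\mathbf 1_{\{a\ge B/(2T)\}}.$$
Call $t$ a *hit* if $t<\tau\wedge n$, $m_t=4q^{-1/\alpha}$ and $U_t\le p(a_t)$. On $\{t<\tau\wedge n\}$, a hit has conditional probability $qp(a_t)$ given $\mathcal G_t$. Let $\nu$ be the first hit, with $\nu=\infty$ if there is none. At a hit, $\min\{1/U_t,T\}\ge B/(2a_t)$. Therefore, on $\{\nu<\infty\}$,
$$a_\nu X_\nu\ge2\ell.\tag{11}$$

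The steps with $a_t<B/(2T)$ have total size at most $B/2$. If $\tau\le n$, the other steps before $\tau$ have total size greater than $B/2$, so $\sum_{t<\tau}p(a_t)\ge1$. Hence
$$\mathbb P(\mathcal D,\ \nu<\infty)=q\,\mathbb E\Big[\mathbf 1_{\mathcal D}\sum_{t<\tau\wedge n}\mathbf 1_{\{\nu\ge t\}}\,p(a_t)\Big]\ge q\,\mathbb P(\mathcal D,\ \tau\le n,\ \nu=\infty).$$
Since $\mathbb P(\mathcal D,\tau\le n)\ge1/4$, the right side is at least $q\big(\frac14-\mathbb P(\mathcal D,\nu<\infty)\big)$. Rearranging and using $q\le1$ gives $\mathbb P(\mathcal D,\nu<\infty)\ge q/8$.

**Step 2: later noise keeps pace with any learning rates.** For every $\omega\ge0$,
$$\mathbb Ee^{-\omega^2X^2}\le\exp\left(-\frac\omega2+\frac1{2T}\right).\tag{12}$$
For $\omega<1/T$, the right side is at least $1$. For $\omega>1$, use $X\ge1$. For $1/T\le\omega\le1$, (8) gives $\mathbb P(\omega X\ge1)\ge\omega$, so the left side is at most $1-(1-e^{-1})\omega\le e^{-\omega/2}$.

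Fix $j<n$ and condition on $\mathcal G_{j+1}$, which contains the event $\mathcal D\cap\{\nu=j\}$. By (12) with $\omega=a_t/\ell$, the process
$$W_t:=\exp\left(\frac{\Gamma_t-\Gamma_{j+1}}{2\ell}-\frac{V_t-V_{j+1}}{\ell^2}-\frac{t-j-1}{2T}\right),\qquad j<t\le T,$$
is a nonnegative $(\mathcal G_t)$-supermartingale started at $1$. By Ville's inequality, it stays below $e^{1/2}$ with conditional probability at least $1-e^{-1/2}>1/3$. Summing over $j$, with probability at least $q/24$ the event $\mathcal D\cap\{\nu<\infty\}$ occurs and
$$V_t-V_{\nu+1}\ge\frac\ell2(\Gamma_t-\Gamma_{\nu+1})-\ell^2\qquad\text{for all }\nu<t\le T.\tag{13}$$

**Step 3: the gradient stays large.** Work on this event. From (11) and $X_\nu\ge1$,
$$V_{\nu+1}\ge\tfrac34(a_\nu X_\nu)^2+\tfrac14(a_\nu X_\nu)^2\ge3\ell^2+\tfrac\ell2a_\nu.$$
Add (13), and use $\Gamma_\nu\le B\le\ell$ and $\ell\ge1$. This gives
$$V_t\ge\frac\ell2(\Gamma_t-\Gamma_\nu+4\ell)\ge\frac\ell2(\Gamma_t+2)\qquad\text{for all }\nu<t\le T.\tag{14}$$
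Lemma 6(ii) now yields (10). Lemma 6(iii) and (11) yield the last assertion. ∎

## C Proof of Proposition 1

Use the construction of Appendix B with
$$X:=4\min\{1/U,\sqrt{T/U}\},\qquad\ell:=B/q,\qquad K:=16\left(\frac1{\alpha-1}+\frac2{2-\alpha}\right).$$
The first two conditions in (8) are immediate. The third follows by splitting the integral over $U$ at $1/T$. Lemmas 5 and 6 use no other property of $X$ and $\ell$, so they still hold.

In the proof of Lemma 7, now call $t<\tau\wedge n$ a hit if $U_t\le qp(a_t)$. Its conditional probability is again $qp(a_t)$, so the probability estimates of Steps 1 and 2 are unchanged. At the first hit, $a_\nu\ge B/(2T)$ and $1/U_\nu\ge\ell/(2a_\nu)$. There are two cases.

**Case 1: $X_\nu=4/U_\nu$.** Then (11) holds, and Step 3 gives $V_t\ge\frac\ell2(\Gamma_t+2)$ for $\nu<t\le T$.

**Case 2: $X_\nu=4\sqrt{T/U_\nu}$.** Then $V_{\nu+1}\ge8\ell Ta_\nu$. Since $(a_t)$ is nonincreasing and $1\le B\le2Ta_\nu$,
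$$\Gamma_t+2\le B+Ta_\nu+2\le7Ta_\nu.$$
Again $V_t\ge\frac\ell2(\Gamma_t+2)$ for $\nu<t\le T$.

Conclusion (10) of Lemma 7 therefore remains valid. Repeat the proof of Theorem 2(b) with $q=32\delta$ and $B:=\max\{1,\sqrt{\Delta q}/s\}$, for which $s^2\ell\ge\Delta/B$. With probability greater than $\delta$, every iterate has squared gradient norm at least $2^{-12}\min\{\Delta,s\sqrt{\Delta/q}\}$. ∎

## D Proof of Corollary 1

The rule $\gamma_t\equiv0$ gives $\mathcal E_T\le2L\Delta$, and Theorem 1 gives $\mathcal E_T\le3Cr_{T,\delta}$ with probability at least $1-\delta$. This proves the upper bound.

For the lower bound, (6) shows that $\mathcal U_b(\delta)\ge r_{T,\delta}$ for every $b\in(0,1]$. Since $Q_{\mathsf A}(\delta)\ge Q_{\mathsf A}(1/2)$, Theorem 2(a) gives $Q_{\mathsf A}(\delta)\ge\min\{L\Delta/16,\ c_\alpha r_{T,\delta}\}$ for every predictable rule.

Finally, let $L=\sigma=1$ and $\Delta=1/2$. Then $r_1\le r_2$. If $r_2\le1$, we also have $r_3\le r_2$, so $r_{T,\delta}=r_2$. If $r_2>1$, both expressions in the corollary are of constant order. ∎
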